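# Minimax Rates and Limits of Internal Variation Regularization in Generalized Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Internal variation (IV) regularization estimates imaging coefficients of low CP rank with piecewise constant factors. Bai, Li and Sui state a squared error bound of order $sR\log p/n$ for it, where $p$ is the number of entries, $R$ the rank and $s$ the number of jumps per factor. We show that this bound fails: for a fixed tensor satisfying their conditions, the error at their tuning is at least of order $n^{-1/3}$. We then prove a replacement for canonical generalized linear models that makes no assumption on the number of jumps. Suppose that an anchored version of the IV is at most $V$. With bounded predictors and $\ell_1$-bounded coefficients, a suitably tuned IV estimator has prediction risk at most of order $(pV)^{1/2}n^{-3/4}(\log eR)^{(2D-1)/4}+n^{-1}$ for tensors of order $D$, with no eigenvalue condition. With well-conditioned sub-Gaussian predictors, a bounded variance function and Frobenius-bounded coefficients, the bound is $(pV^2)^{1/3}n^{-2/3}(\log eR)^{(2D-1)/3}+n^{-1}$. For high-resolution images, and $V$ and $R$ in stated ranges, both bounds are minimax, including the logarithms. The first is minimax under a least favorable design.

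*Key words and phrases:* CP decomposition, Hardy–Krause variation, internal variation, metric entropy, minimax rate, tensor regression.

## 1. Introduction

Regression on medical images involves far more coefficients than subjects. Two structural assumptions are widely used to make it feasible. One is a low-rank Canonical Polyadic (CP) decomposition of the coefficient (Zhou et al., 2013). The other is spatial homogeneity, encouraged by total variation (Wang and Zhu, 2017). Feng et al. (2021) combined the two in the internal variation (IV) penalty, which multiplies the total variations of the factors within each CP component.

Bai, Li and Sui (in press), hereafter BLS, extended IV regularization to generalized linear models. Their Theorem 3 is the only error bound specific to this penalty that we know. It asserts a Frobenius error of order $\sqrt{sR}\,\lambda$ when the tuning parameter satisfies $\lambda\gtrsim\sqrt{\log p/n}$.

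The closest other results treat the two structures separately. For low rank alone, Zhou et al. (2020) obtained an estimation term of order $(R^D+R\sum_dp_d)/n$, which grows with both rank and resolution. For mixed variation alone, Fang et al. (2021) bounded the risk of least squares over a Hardy–Krause ball by $n^{-2/3}(\log n)^{(2D-1)/3}$ in lattice regression, using the entropy bound of Blei et al. (2007). Neither result describes what the two structures achieve together.

This paper makes four contributions. First, we give a $4\times4\times6$ counterexample to Theorem 3 of BLS. Second, we determine the metric entropy of IV balls at scales coarser than the image grid. At a fixed IV, the rank costs only a power of $\log R$. Third, we prove an error bound for the BLS estimator under their two boundedness conditions, without their sparsity and restricted eigenvalue conditions. The bound is in prediction loss, and it also covers Tucker constraints and sub-Gaussian designs. Fourth, we prove matching minimax lower bounds for an anchored form of IV in a high-resolution regime. We also show, in a normal linear model, that having few jumps does not by itself improve the worst-case error of the anchored estimator.

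Section 2 sets up the model and the penalty, and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material in Section 6.

## 2. Methodology

### 2.1 Notation and Operations

We consider tensors in $\mathbb R^{p_1\times\cdots\times p_D}$ with $D\ge2$ fixed. Put $p=\prod_dp_d$ and $p_{\min}=\min_dp_d$. We write $\circ$ for the outer product, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. A tensor has Tucker rank at most $R$ if all its mode-$d$ matricizations have rank at most $R$. This holds whenever its CP rank is at most $R$.

Positive constants $c,C$ may change between appearances. They, and the constants in $\asymp$, depend only on $D$ and on the quantities $\psi,L,B$ introduced below. Further dependence is shown by a subscript. Define

$$\ell(x)=\{\log(e(x\vee1))\}^{D-1/2},\qquad\text{so that}\quad \ell(R\wedge tx)\le Ct^{1/4}\ell(R\wedge x)\quad(t\ge1).\tag{2.1}$$

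Let $\mathcal N(T,\epsilon)$ be the least number of balls of radius $\epsilon$ that cover $T$. For real $k>0$, the entropy number of $T$ is $\varepsilon_k(T)=\inf\{\epsilon:\mathcal N(T,\epsilon)\le e^k\}$. Unless stated otherwise, we use the Frobenius norm for tensors and the $L_2$ norm for functions.

### 2.2 Model framework

We observe $n$ independent copies of $(\mathcal X,y)$. Given $\mathcal X$, the response has density $\exp\{y\eta-\psi(\eta)\}$ with respect to a fixed measure, where $\eta=\langle\mathcal X,\mathcal A^*\rangle$. The function $\psi$ is finite on $\mathbb R$ and $\psi''>0$. The normal, logistic and Poisson models are examples. As in Theorem 3 of BLS, there are no scalar covariates. The empirical loss and the prediction seminorm are

$$L_n(\mathcal A)=\frac1n\sum_{i=1}^n\{\psi(\langle\mathcal X_i,\mathcal A\rangle)-y_i\langle\mathcal X_i,\mathcal A\rangle\},\qquad\|\mathcal H\|_\Sigma^2=E\langle\mathcal X,\mathcal H\rangle^2,$$

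where $\Sigma$ is the second moment matrix of $\mathrm{vec}(\mathcal X)$.

By the *standard linear model* we mean $y=\eta+N(0,1)$, where the entries of $\mathcal X$ are independent uniform signs. In this model $\|\mathcal X\|_\infty=1$ and $\Sigma=I$.

### 2.3 IV regularization

For a vector $a$, let $\|a\|_{\rm TV}=\sum_{i\ge2}|a_i-a_{i-1}|$ and $\|a\|_{\rm HK}=|a_1|+\|a\|_{\rm TV}$. The IV and the *anchored* IV of a decomposition $\mathcal A=\sum_{r=1}^Ra_1^r\circ\cdots\circ a_D^r$ are

$$\mathrm{IV}=\sum_{r=1}^R\prod_{d=1}^D\|a_d^r\|_{\rm TV},\qquad\mathrm{IV}_+=\sum_{r=1}^R\prod_{d=1}^D\|a_d^r\|_{\rm HK}.$$

The former does not penalize a component that has a constant factor. Condition C5 of BLS excludes such components by taking as parameter space

$$\Omega=\{(a_d^r):\ \underline g\le\|a_d^r\|_1\le\bar g,\ \ \underline t\le\|a_d^r\|_{\rm TV}\le\bar t\ \text{ for all }r,d\},$$

with positive bounds. For $a\in\mathbb R^{p_d}$ we have $|a_1|\le\|a\|_1/p_d+\|a\|_{\rm TV}$. Hence the two penalties are equivalent on $\Omega$:

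$$\mathrm{IV}\le\mathrm{IV}_+\le\kappa_\Omega\,\mathrm{IV},\qquad\kappa_\Omega=\prod_{d=1}^D\Big(2+\frac{\bar g}{p_d\,\underline t}\Big).\tag{2.2}$$

Let $u_i$ be the step vector whose entries are one from position $i$ onward and zero before. Every tensor has a unique expansion $\mathcal A=\sum_{\mathbf i}\mu_{\mathbf i}\,u_{i_1}\circ\cdots\circ u_{i_D}$. Its Hardy–Krause norm is $\|\mathcal A\|_{\rm HK}=\sum_{\mathbf i}|\mu_{\mathbf i}|$. This norm is multiplicative on outer products, so $\|\mathcal A\|_\infty\le\|\mathcal A\|_{\rm HK}\le\mathrm{IV}_+$.

Let $P_+(\mathcal A)$ be the least $\mathrm{IV}_+$ among decompositions of $\mathcal A$ with $R$ terms, and $+\infty$ if there is none. We study the compact sets

$$\mathbb B(R,V)=\{\mathcal A:P_+(\mathcal A)\le V\}\ \subset\ \mathbb T(R,V)=\{\mathcal A:\text{Tucker rank}\le R,\ \|\mathcal A\|_{\rm HK}\le V\}.$$

## 3. Estimation

For a feasible set $\mathbb F$ and a penalty $P$, consider

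$$\widehat{\mathcal A}\in\operatorname*{argmin}_{\mathcal A\in\mathbb F}\ \{L_n(\mathcal A)+\lambda P(\mathcal A)\}.\tag{3.1}$$

We have three choices in mind.

- The *BLS estimator*: $\mathbb F$ consists of the tensors with a decomposition in $\Omega$, and $P$ is the least IV of such a decomposition.
- The *anchored estimator*: $\mathbb F$ consists of the tensors of CP rank at most $R$, possibly under a norm constraint, and $P=P_+$.
- A *Tucker estimator*: the CP constraint is relaxed to Tucker rank at most $R$, and $P=\|\cdot\|_{\rm HK}$.

## 4. Theoretical Properties

We first examine the existing bound (Theorem 1). We then compute the entropy of IV balls (Theorem 2), derive the new error bound (Theorem 3), and study its optimality (Theorems 4 and 5).

Theorem 3 of BLS assumes at most $s$ jumps per true factor (C3), bounded predictors (C4), the parameter space $\Omega$ (C5), and a restricted eigenvalue condition (C6). The last holds whenever $\Sigma=I$. Suppose that everything except $n$ is fixed and $\lambda$ is a large multiple of $n^{-1/2}$. Their theorem then asserts an error of order $n^{-1/2}$ with probability close to one.

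**Theorem 1.** *Consider the standard linear model on $\mathbb R^{4\times4\times6}$, with $R=5$, $\underline g=\underline t=1/2$ and $\bar g=\bar t=20$. There is a fixed $\mathcal A^*$ satisfying C3–C6 with $s=3$ and having the following property. If $\lambda\to0$ and $n^{3/4}\lambda\to\infty$, then the BLS estimator satisfies*

$$\Pr\big(\|\widehat{\mathcal A}-\mathcal A^*\|_F\ge c\lambda^{2/3}\big)\to1 .$$

For $\lambda\asymp n^{-1/2}$ the error is thus at least of order $n^{-1/3}$, and no choice of constants repairs the stated bound. The tensor has a unique CP decomposition, but that decomposition is ill conditioned in the sense of Breiding and Vannieuwenhoven (2018). Moving the tensor by order $t^2$ lowers its IV by order $t$.

A valid bound therefore cannot assume that the penalty is Lipschitz in the tensor. Ours rests on the following entropy estimate.

**Theorem 2.** *For all $R\ge1$, $V>0$ and $k>0$,*

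$$\varepsilon_k\{\mathbb T(R,V)\}\le C\sqrt p\,V\,\frac{\ell(R\wedge k)}k .$$

*If $1\le k\le p_{\min}/32$, then also $\varepsilon_k\{\mathbb B(R,V)\}\ge c\sqrt p\,V\ell(R\wedge k)/k$.*

Covering the CP components separately gives the factor $R$ in place of $\ell(R\wedge k)$. Ignoring the rank gives $\ell(k)$, as in Blei et al. (2007). Theorem 2 improves on both.

The error bound uses condition (A1) below, together with either (A2) or (A3).

**(A1).** $\mathcal A^*\in\mathbb F$. Every $\mathcal A\in\mathbb F$ has Tucker rank at most $R$ and satisfies $\|\mathcal A\|_{\rm HK}\le\kappa P(\mathcal A)$.

**(A2).** $\|\mathcal X\|_\infty\le L$ almost surely, and $\|\mathcal A\|_1\le B$ on $\mathbb F$. In this case set $\beta=1$.

**(A3).** Whenever $\|\mathcal H\|_F=1$, we have $E\exp(\langle\mathcal X,\mathcal H\rangle^2/L^2)\le2$ and $\|\mathcal H\|_\Sigma\ge1/L$. Moreover $\psi''\le L$ and $\|\mathcal A^*\|_F\le B$. In this case set $\beta=1/2$.

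When $\mathcal A^*$ is feasible, (A1) holds for the BLS estimator with $\kappa=\kappa_\Omega$, and for the other two estimators with $\kappa=1$. Conditions C4 and C5 imply (A2) with $B=R\bar g^D$, a quantity on which the constants of BLS also depend. Condition (A2) allows Poisson responses and arbitrary correlation between voxels.

**Theorem 3.** *Assume (A1), and either (A2) or (A3). For $k\ge1$, put*

$$\lambda_k=\frac{\ell(R\wedge k)}{\sqrt n}\Big(\frac pk\Big)^\beta .$$

*If $\lambda\ge\kappa\lambda_k$, then for every $a\ge1$,*

$$E\big(\|\widehat{\mathcal A}-\mathcal A^*\|_\Sigma^2\wedge1\big)^a\le C_a\Big\{\lambda P(\mathcal A^*)+\frac kn\Big\}^a.\tag{4.1}$$

*The truncation at one can be dropped under (A2). It can be dropped under (A3) if $\|\mathcal A\|_F\le B$ on $\mathbb F$.*

To apply this to the BLS estimator, assume C4, C5 and $P(\mathcal A^*)\le V$. Take $k=1\vee\{\kappa_\Omega\sqrt n\,pV\ell(R)\}^{1/2}$ and $\lambda=\kappa_\Omega\lambda_k$. Then

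$$E\|\widehat{\mathcal A}-\mathcal A^*\|_\Sigma^2\le C\Big\{\frac{(\kappa_\Omega\,pV)^{1/2}(\log eR)^{(2D-1)/4}}{n^{3/4}}+\frac1n\Big\}.\tag{4.2}$$

Neither C3 nor C6 is used. If $\Sigma\succeq\mu I$, dividing by $\mu$ gives a bound on the squared Frobenius error.

For the minimax result, define

$$\nu=\sqrt n\,p^\beta V,\qquad\ell_*=\ell(R\wedge\nu),\qquad k_*=(\nu\ell_*)^{1/(1+\beta)} .$$

**Theorem 4.** *Let $\nu\ge1$. The infima below range over all estimators.*

*(a) Let $\beta=1$ and $\Theta=\mathbb B(R,V)\cap\{\|\mathcal A\|_1\le B\}$. If $k_*\le p_{\min}\wedge\sqrt n$, then*

$$\sup_{\text{designs with }\|\mathcal X\|_\infty\le L}\ \inf_{\widetilde{\mathcal A}}\ \sup_{\mathcal A^*\in\Theta}E\|\widetilde{\mathcal A}-\mathcal A^*\|_\Sigma^2\asymp\frac{(pV\ell_*)^{1/2}}{n^{3/4}} .$$

*The lower bound holds for a design with $\Sigma\succeq L^2I/2$.*

*(b) Let $\beta=1/2$ and $\Theta=\mathbb B(R,V)\cap\{\|\mathcal A\|_F\le B\}$. If $k_*\le p_{\min}\wedge n$, then for every design and $\psi$ satisfying (A3),*

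$$\inf_{\widetilde{\mathcal A}}\ \sup_{\mathcal A^*\in\Theta}E\|\widetilde{\mathcal A}-\mathcal A^*\|_F^2\asymp\Big(\frac{\sqrt p\,V\ell_*}n\Big)^{2/3}.$$

*In each case the upper bound is attained by the anchored estimator with $\lambda=\lambda_{k_*}$ and the norm constraint of $\Theta$. The upper bounds do not need the restrictions on $k_*$.*

Suppose that a fixed spatial pattern is sampled on finer and finer grids, and is scaled to keep the linear predictor of order one. This corresponds to $V\asymp1/p$ in (a) and $V\asymp p^{-1/2}$ in (b). The rates then become

$$n^{-3/4}\{\log e(R\wedge n)\}^{(2D-1)/4}\qquad\text{and}\qquad n^{-2/3}\{\log e(R\wedge n)\}^{(2D-1)/3}.$$

Neither depends on the resolution. The second has the form obtained by Fang et al. (2021), with $\log n$ reduced to $\log e(R\wedge n)$. For bounded rank there is no logarithm at all.

Finally, both terms of (4.1) occur for tensors with few jumps.

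**Theorem 5.** *In the standard linear model, consider the anchored estimator without a norm constraint. Let $\lambda=\lambda_k$, with $\beta=1/2$ and $C\le k\le n\wedge p_{\min}$.*

*(a) If $\mathcal A^*=0$, then $\|\widehat{\mathcal A}\|_F^2\ge ck/n$ with probability at least $3/4$.*

*(b) Let $D\ge3$, $2\le R\le p_{\min}$ and $k/n\le\lambda V\le pV^2$. There is $\mathcal A^*\in\mathbb B(R,V)$, with at most $R$ jumps per factor, such that $\|\widehat{\mathcal A}-\mathcal A^*\|_F^2\ge c_R\lambda V$ with probability at least $3/4$.*

In this setting, fix $D\ge3$ and $2\le R\le p_{\min}$, and let $\lambda/p\le V\le p^{-1/2}$. By Theorems 3 and 5, the worst truncated risk over the members of $\mathbb B(R,V)$ with at most $R$ jumps per factor has order $\lambda V+k/n$. This is also its order over the whole ball.

## 5. Discussion

In the regimes of Theorem 4, anchored IV regularization is rate optimal over the class that its penalty describes. We have not recovered the rate $sR\log p/n$. Theorem 1 shows that it is unavailable at the tuning and under the conditions of BLS. Our bounds also depend on $p$ unless $V$ is scaled as above.

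The proof of Theorem 3 applies to any feasible estimator whose objective value is at most that of $\mathcal A^*$. We do not prove that a block relaxation algorithm finds such a point. Data-driven tuning, scalar covariates and noncanonical links are left for future work.

## 6. Supplementary Material

We use symmetrization, contraction, and the inequalities of Dudley, Sudakov and Bernstein in their standard forms (Ledoux and Talagrand, 1991; Vershynin, 2018). We also use two facts from real algebraic geometry (van den Dries and Miller, 1996). The optimal value of a semialgebraic problem is semialgebraic in its parameter. A positive semialgebraic function on $(0,\epsilon_0)$ is continuous for small $\epsilon$, and is asymptotic to $a\epsilon^\alpha$ as $\epsilon\to0$, for some $a>0$ and rational $\alpha$.

Put $\xi_i=y_i-\psi'(\eta_i)$, $\mathcal G=n^{-1}\sum_i\xi_i\mathcal X_i$ and $\|\mathcal H\|_n^2=n^{-1}\sum_i\langle\mathcal X_i,\mathcal H\rangle^2$. In the standard linear model,

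$$L_n(\mathcal A^*+\mathcal H)-L_n(\mathcal A^*)=\tfrac12\|\mathcal H\|_n^2-\langle\mathcal G,\mathcal H\rangle.\tag{S.1}$$

### S.1 Proof of Theorem 1

For $v\in\mathbb R^m$, let $Sv=(0,v_1,v_1+v_2,\dots,v_1+\dots+v_m)^T$. The map $S$ is injective, and $\|Sv\|_{\rm TV}=\|v\|_1$. In $\mathbb R^3$, with coordinate vectors $e_r$, take

$$a_r=b_r=e_r\ (r\le3),\qquad a_4=b_4=\mathbf 1,\qquad a_5=(1,2,3)^T,\quad b_5=(2,3,4)^T.$$

In $\mathbb R^5$, take $c_r=e_r$ for $r\le4$ and $c_5=e_5-e_4$. Define $\mathcal A^*=\sum_{r=1}^5Sa_r\circ Sb_r\circ Sc_r$. Each factor has at most three jumps, and its $\ell_1$ norm and total variation lie in $[1,16]$. The decomposition is therefore interior to $\Omega$. Its IV is $3+9+108=120$.

*Uniqueness.* The matrices $M_r=a_rb_r^T$ are linearly independent. For $M=(m_{ij})=\sum_r\theta_rM_r$, expansion gives

$$m_{12}m_{23}m_{31}-m_{21}m_{32}m_{13}=2\theta_4\theta_5^2 .$$

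If $M$ has rank one, the left side vanishes, so $\theta_4\theta_5=0$. If both coefficients vanish, $M$ is diagonal and hence a multiple of $M_1$, $M_2$ or $M_3$. Otherwise the off-diagonal entries of $M$ are nonzero, and they determine its diagonal. Then $M$ is a multiple of $M_4$ or $M_5$.

The slices of $\mathcal A^*$ along the third mode span the five-dimensional space generated by the $SM_rS^T$. In any five-term decomposition, the products of the first two factors must form a basis of this space. They are therefore multiples of the $SM_rS^T$, and the third factors are then determined. So every five-term decomposition of $\mathcal A^*$ has IV equal to $120$.

*A path that lowers the IV.* For $x=(0,4,6)^T$ and $z=(0,3,4)^T$,

$$x\mathbf 1^T+\mathbf 1z^T=M_5-2M_1+M_2-2M_3 .$$

Replace $a_4$ and $b_4$ by $\mathbf 1-tx$ and $\mathbf 1-tz$. Add $-2te_4,\ te_4,\ -2te_4,\ te_4$ to $c_1,c_2,c_3,c_5$, respectively. The linear terms cancel, and the tensor becomes $\mathcal A^*+t^2Sx\circ Sz\circ Se_4$. For small $t>0$ the new decomposition lies in $\Omega$, and its IV is

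$$(3+5t)+(3-10t)(3-7t)+54(2-t)=120-100t+70t^2 .$$

*The error.* Let $120-\omega(\delta)$ be the least IV among decompositions in $\Omega$ whose tensor is within $\delta$ of $\mathcal A^*$. Compactness and uniqueness give $\omega(\delta)\to0$ as $\delta\to0$. The path gives $\omega(\delta)\ge c\sqrt\delta$ for small $\delta$. Since $\omega$ is semialgebraic, $\omega(\delta)\sim a\delta^\alpha$ with $0<\alpha\le1/2$.

Put $\delta_n=\lambda^{1/(2-\alpha)}$. Then $\delta_n^2=\lambda\delta_n^\alpha$, and $\delta_n\ge\lambda^{2/3}$ for large $n$. The dimension is fixed, so $\|\mathcal G\|_F=O_P(n^{-1/2})=o_P(\delta_n)$. Also $\|\cdot\|_n^2\le2\|\cdot\|_F^2$ with probability tending to one.

Subtract from the objective its value at $\mathcal A^*$, and use (S.1). At a point attaining $\omega(\tau\delta_n)$, the result is at most $\{\tau^2-a\tau^\alpha+o_P(1)\}\delta_n^2$. At all feasible points within $\tau'\delta_n$ of $\mathcal A^*$, it is at least $-\{a\tau'^\alpha+o_P(1)\}\delta_n^2$. Choose $\tau,\tau'>0$ with $a\tau^\alpha-\tau^2>a\tau'^\alpha$. With probability tending to one, no minimizer is within $\tau'\delta_n$ of $\mathcal A^*$. ∎

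### S.2 Proof of Theorem 2

We use four standard properties of entropy numbers.

- (E1) $\varepsilon_{j+k}(T+T')\le\varepsilon_j(T)+\varepsilon_k(T')$.
- (E2) $\varepsilon_{j+k}(ST)\le\varepsilon_j(SU)\varepsilon_k(T)$, where $S$ is linear and $U$ is the unit ball.
- (E3) The unit ball of an $a$-dimensional normed space has $\varepsilon_k\le3e^{-k/a}$, with centers in the ball.
- (E4) In a Hilbert space, $\varepsilon_k(T)\le Ck^{-1/2}w(T)$, where $w$ is the Gaussian width. This is Sudakov's inequality.

Let $\mathbb K\subset L_2([0,1)^D)$ be the absolutely convex hull of the orthant indicators $\prod_d1\{x_d\ge t_d\}$. We rely on the known estimate

$$\varepsilon_k(\mathbb K)\asymp\ell(k)/k,\qquad k\ge1.\tag{S.2}$$

The upper bound is due to Blei et al. (2007). The lower bound follows, by their route, from the small ball theorem for the Brownian sheet $W$ on $[0,1]^D$:

$$-\log\Pr(\|W\|_\infty\le\epsilon)\asymp\epsilon^{-2}\log^{2D-1}(1/\epsilon)\qquad(\epsilon\to0).$$

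This was proved by Talagrand (1994) for $D=2$ and by Bilyk et al. (2026) for all $D$. By Kuelbs and Li (1993), it gives entropy numbers of order $\ell(k)/k$ for the integration operator from $L_2$ to $C([0,1]^D)$. The duality theorem of Artstein et al. (2004) transfers this order to the adjoint. Up to reflection and closure, the adjoint maps the unit ball of measures onto $\mathbb K$. We need the lower bound in (S.2) only for the logarithmic factors in our lower bounds.

Identify a tensor with the step function on $[0,1)^D$ whose values it lists. The $L_2$ norm of this function is $\|\mathcal A\|_F/\sqrt p$, and it lies in $\mathbb K$ if $\|\mathcal A\|_{\rm HK}\le1$. Let $\mathbb K_N$ correspond to the $N\times\cdots\times N$ tensors with $\|\mathcal A\|_{\rm HK}\le1$. Averaging a step over consecutive cells gives a nondecreasing vector with values in $[0,1]$. Hence averaging over grid cells maps $\mathbb K$ onto $\mathbb K_N$. Using (S.2) for $\epsilon\ge N^{-2D}$, and (E3) for smaller $\epsilon$, we obtain

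$$\log\mathcal N(\mathbb K_N,\epsilon)\le C\ell(N)/\epsilon\qquad\text{for all }\epsilon>0.\tag{S.3}$$

The first lemma allocates accuracy in proportion to mass, in the manner of Birman and Solomjak (1967).

**Lemma 1.** *Let $K\ni0$ be a convex subset of the unit ball of an $a$-dimensional Euclidean space. Suppose that $\log\mathcal N(K,\epsilon)\le h/\epsilon$ for all $\epsilon>0$, where $h\ge1$. Let*

$$K^{(M)}=\Big\{(w_1g_1,\dots,w_Mg_M):g_i\in K,\ w_i\ge0,\ \sum_iw_i\le1\Big\},$$

*with the Euclidean norm. Then, for all $k>0$,*

$$\varepsilon_k(K^{(M)})\le\frac{Ch\sqrt M}k\min\Big\{1,\Big(\frac kM\Big)^{1/4},\frac{aM}k\Big\}.$$

*Proof.* Fix an integer $m\ge1$ and put $n_i=\lfloor mw_i\rfloor$. There are at most $\binom{m+M}m$ possible vectors $(n_i)$. Replace the blocks with $n_i=0$ by zero, at a total squared error of at most $(m\wedge M)/m^2$. There are at most $m\wedge M$ other blocks. Each lies in $(2n_i/m)K$, which is covered by at most $e^{2n_i}$ balls of radius $h/m$.

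This gives a cover of radius $2h\sqrt{m\wedge M}/m$. Its log-cardinality is at most

$$2m+\log\binom{m+M}m\le C_0\max(m,\,m^{2/3}M^{1/3}).$$

Put $k'=k/C_0$ and $m=\lfloor\min(k',k'^{3/2}M^{-1/2})\rfloor$. If $m\ge1$, the cover proves the first two bounds. If $m=0$, they follow from $\varepsilon_k\le1$. The third follows from the first, since (E2) and (E3) give $\varepsilon_k\le3e^{-k/(2aM)}\varepsilon_{k/2}$. ∎

**The upper bound.** Let $T\subset\mathbb K$ be the set of step functions of $\mathbb T(R,1)$. In view of (S.2), it suffices to prove $\varepsilon_k(T)\le C\ell(R)/k$ for all $k>0$. We expand in base $N=2R$, so that only a bounded number of resolution levels contribute substantially. Griebel et al. (2022) relate resolution levels to rank for the different purpose of low-rank approximation.

Let $E_j$ average over the $N$-adic intervals of length $N^{-j}$. Put $Q_0=E_1$ and $Q_j=E_{j+1}-E_j$ for $j\ge1$. For $\mathbf j\in\{0,1,\dots\}^D$, write

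$$Q_{\mathbf j}=\bigotimes_dQ_{j_d},\qquad J=\sum_dj_d,\qquad u=J-\max_dj_d,\qquad\rho_{\mathbf j}(t)=u+|J-t| .$$

With $\gamma=1/(12D)$, we claim that for every real $t$ and $k=N^t$,

$$k\,\varepsilon_k(Q_{\mathbf j}T)\le C\ell(R)\,2^{-\gamma\rho_{\mathbf j}(t)}.\tag{S.4}$$

*Step 1: using the variation.* The image of a unit step under $Q_j$ vanishes outside the interval of length $N^{-j}$ that contains the jump. On this interval it takes $N$ values, which form a vector of HK norm at most $2$.

Divide the cube into $M=N^J$ boxes with sides $N^{-j_d}$. For $f\in T$, let $w_i$ be the total absolute weight of the orthants whose corner lies in box $i$, so that $\sum_iw_i\le1$. The restriction of $Q_{\mathbf j}f$ to box $i$, rescaled to the unit cube, lies in $2^Dw_i\mathbb K_N$. The rescaling multiplies $L_2$ norms by $\sqrt M$. Lemma 1 with $a=N^D$, together with (S.3), gives

$$k\,\varepsilon_k(Q_{\mathbf j}T)\le C\ell(R)\min\{1,N^{(t-J)/4},N^{D+J-t}\}\le C\ell(R)\,2^{-|J-t|/4}.\tag{S.5}$$

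If $u<4D^2$ or $|J-t|>u/(2D)$, then $\rho_{\mathbf j}(t)\le4D^2+3D|J-t|$. In that case (S.5) implies (S.4).

*Step 2: using the rank.* Now suppose that $u\ge4D^2$ and $|J-t|\le u/(2D)$. By symmetry, let $j_1$ be the largest index. Let $G$ be $N^{-D/2}$ times the mode-one matricization of the array of values of $Q_{\mathbf j}f$. It has size $N^{j_1+1}\times N^{u+D-1}$, and $\|Q_{\mathbf j}f\|_{L_2}=M^{-1/2}\|G\|_F$. Its rank is at most $R$, because $Q_{\mathbf j}$ acts mode by mode.

Split $G$ into $M_1=N^{j_1}$ groups of $N$ consecutive rows. By Step 1, their Frobenius norms sum to at most $2^D$. Write $G=YU^T$ with $Y=GU$, where $U$ has $R$ columns and its nonzero columns are orthonormal. Then $Y\in2^DK^{(M_1)}$, where $K$ is the Euclidean unit ball of dimension $NR$. Since $\mathcal N(K,\epsilon)\le(1+2/\epsilon)^{NR}$, Lemma 1 applies with $h=N^2$. The matrix $U$ lies in an operator-norm unit ball of dimension at most $N^{u+D}$.

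Cover each of these two sets with at most $e^{k/2}$ points. For $\|U'\|_{\rm op}\le1$,

$$\|YU^T-Y'U'^T\|_F\le\|Y-Y'\|_F+2^D\|U-U'\|_{\rm op}.$$

Hence Lemma 1 and (E3) give

$$k\,\varepsilon_k(Q_{\mathbf j}T)\le C\big\{N^{2-u/2}+N^t\exp(-\tfrac12N^{t-u-D})\big\}.$$

The first term in braces is at most $2^{-u/4}$. For the second, note that $u\le J-J/D$ and $J\ge4D^2$. Thus $t-u-D\ge J/(4D)$ and $t\le2J$. With $z=N^{J/(4D)}$, the second term is at most $z^{8D}e^{-z/2}\le C/z\le C2^{-u/(4D)}$. As $\rho_{\mathbf j}(t)\le2u$, this proves (S.4).

*Step 3: summing over levels.* Fix $k=N^t$ and put $\alpha_{\mathbf j}=2^{-\gamma\rho_{\mathbf j}(t)/4}$. Then $\sum_{\mathbf j}\alpha_{\mathbf j}\le C$ uniformly in $t$. To see this, sum first over the largest index and then over the others, whose total is $u$.

Write $k\alpha_{\mathbf j}=N^{t'}$. Since $N\ge2$, we have $|t'-t|\le\rho_{\mathbf j}(t)/2$, and so $\rho_{\mathbf j}(t')\ge\rho_{\mathbf j}(t)/2$. By (S.4),

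$$\varepsilon_{k\alpha_{\mathbf j}}(Q_{\mathbf j}T)\le C\ell(R)\,\alpha_{\mathbf j}/k .$$

The partial sums of $\sum_{\mathbf j}Q_{\mathbf j}f$ over cubes of indices converge to $f$ in $L_2$, uniformly on $\mathbb K$. Thus (E1) gives $\varepsilon_{Ck}(T)\le C\ell(R)/k$. Rescaling $k$ proves the upper bound.

We record a consequence. The image of the unit ball under a matrix $S$ has Gaussian width at most $\|S\|_F$. By (E2) and (E4),

$$\varepsilon_k\{S\,\mathbb T(R,V)\}\le C\|S\|_F\sqrt p\,V\,\ell(R\wedge k)\,k^{-3/2}.\tag{S.6}$$

**The lower bound.** To *enlarge* an $n_1\times\cdots\times n_D$ tensor with $n_d\le p_d$, repeat each mode-$d$ slice $\lfloor p_d/n_d\rfloor$ times, and put zero slices in front to reach length $p_d$. This map acts factor by factor and preserves HK norms. It multiplies squared Frobenius norms by $\prod_d\lfloor p_d/n_d\rfloor\asymp p/\prod_dn_d$.

The next lemma, applied with $32k$ in place of $k$, completes the proof of Theorem 2.

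**Lemma 2.** *Let $1\le k\le p_{\min}$ and $\delta=\sqrt p\,\ell(R\wedge k)/k$. There are a set $\mathbb G\subset\mathbb B(R,1)$ with $|\mathbb G|\ge e^{k/16}$, and a design with $\|\mathcal X\|_\infty\le1$ and $\Sigma\succeq I/2$, such that for all distinct $\mathcal A,\mathcal A'\in\mathbb G$,*

$$\|\mathcal A\|_F\le C\delta,\qquad\|\mathcal A-\mathcal A'\|_F\asymp\delta,\qquad\|\mathcal A-\mathcal A'\|_\Sigma\asymp\delta\sqrt{p/k}.$$

*Proof. Step 1: a packing that is visible in few directions.* In one dimension, assign level $0$ to the constant function. Assign level $j\ge1$ to the orthonormal Haar functions with support length $2^{1-j}$. Let $\Pi_J$ project onto the span of the tensor products whose levels sum to at most $J$. Its range consists of step functions on the grid of side $N=2^J$, and has dimension $q_J\le C2^JJ^{D-1}$. For each vector of levels, the squares of the basis functions sum to a constant. So the kernel of $\Pi_J$ equals $q_J$ on the diagonal.

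We bound the remainder by a familiar estimate for the Brownian sheet (Dunker et al., 1999). For each vector of levels with sum $j$, an orthant indicator has at most one nonzero coefficient, of size at most $C2^{-j/2}$. Also, $\mathbb K$ and $\mathbb K_{2^j}$ have the same image under $\Pi_j-\Pi_{j-1}$. This image is therefore the absolutely convex hull of $2^{jD}$ points of norm at most $C2^{-j/2}j^{(D-1)/2}$. Its Gaussian width is at most $C2^{-j/2}j^{D/2}$.

Put $b=\tau2^JJ^{D-1}$, where $0<\tau\le1$. Summing over $j>J$ and applying (E4) gives

$$\varepsilon_b\{(I-\Pi_J)\mathbb K\}\le C2^{-J/2}J^{D/2}b^{-1/2}\le C\sqrt\tau\,\ell(N)/b .$$

For $J\ge1/\tau$ we have $N\le b\le N^D$, and (S.2) gives $\varepsilon_{2b}(\mathbb K)\ge c\ell(N)/b$. These constants do not depend on $\tau$. Fix $\tau$ small. By (E1),

$$\varepsilon_b(\Pi_J\mathbb K_N)=\varepsilon_b(\Pi_J\mathbb K)\ge c\ell(N)/b .$$

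So there is $\mathbb G_0\subset\mathbb K_N$, with $|\mathbb G_0|\ge e^b$, whose images under $\Pi_J$ are $c\ell(N)/b$ apart. Moreover $q_J\le Cb$.

Choose the largest $J\ge1/\tau$ with $2^{JD}\le R\wedge k$. If there is none, take $J=0$, $N=b=q_J=1$ and $\mathbb G_0=\{-1,0,1\}$. In both cases the properties just listed hold, and

$$\ell(N)\asymp\ell(R\wedge k),\qquad N\le b\le k,\qquad N^{D-1}\le R .$$

*Step 2: concatenation at fixed rank.* Let $m=\lfloor k/b\rfloor$. A Hamming ball of radius $m/8$ in $\mathbb G_0^m$ has at most $2^{0.55m}|\mathbb G_0|^{m/8}\le|\mathbb G_0|^{3m/4}$ points. Greedy selection therefore gives at least $|\mathbb G_0|^{m/4}\ge e^{k/8}$ words $(g_1,\dots,g_m)$ that differ pairwise in at least $m/8$ places.

Concatenate the blocks of each word along the first mode, and divide by $4m$. Surrounding a block by zeros in one mode at most doubles its HK norm. So the result has HK norm at most $1/2$, and its size is $mN\times N\times\cdots\times N$.

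Any tensor of this size has a decomposition with $N^{D-1}$ terms whose $\mathrm{IV}_+$ equals its HK norm. It is obtained by grouping the step expansion according to $(i_2,\dots,i_D)$. Since $mN\le k\le p_{\min}$, we may enlarge our tensors. They and their pairwise differences then lie in $\mathbb B(R,1)$. Each block occupies $v\asymp p/m$ entries, so

$$\|\mathcal A-\mathcal A'\|_F^2=\frac v{16m^2}\sum_i\|g_i-g_i'\|_{L_2}^2\ge c\delta^2 .$$

*Step 3: the design.* Independently on each block, let $\mathcal X$ be the sign of a standard Gaussian element of the range of $\Pi_J$. Put $\mathcal X=0$ on the padding. The Gaussian correlation kernel $\Gamma$ is the kernel of $\Pi_J/q_J$. The signs have covariance $(2/\pi)\arcsin\Gamma$, taken entrywise. The series of $\arcsin$ has nonnegative coefficients, so by the Schur product theorem this covariance dominates $(2/\pi)\Gamma$. Therefore

$$\|\mathcal A-\mathcal A'\|_\Sigma^2\ge\frac{v^2}{16m^2}\,\frac2{\pi q_J}\sum_i\|\Pi_J(g_i-g_i')\|_{L_2}^2\ge\frac{cp^2\ell(N)^2}{(mb)^3}\ge c\delta^2p/k .$$

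Now, with probability $1/2$, replace $\mathcal X$ by a tensor of independent signs. This gives $\Sigma\succeq I/2$ and at most halves the last bound.

*Step 4: localization.* Apply the upper bound of Theorem 2, and (S.6) with $S=\Sigma^{1/2}$, both at index $k/32$. Here $\|S\|_F\le\sqrt p$. The two covers split our tensors into at most $e^{k/16}$ classes. Each class has Frobenius diameter at most $C\delta$ and $\Sigma$-diameter at most $C\delta\sqrt{p/k}$. Take a largest class and subtract one of its members from all of them. The resulting set is $\mathbb G$. ∎

### S.3 Proof of Theorem 3

Write $h_i=\langle\mathcal X_i,\mathcal H\rangle$, and let $\sigma_i$ be independent uniform signs. For $t\ge1$, put $r=t\sqrt{k/n}$ and

$$T_r=\{\mathcal H:\text{Tucker rank}\le2R,\ \ \|\mathcal H\|_\Sigma\le r,\ \ \lambda_k\|\mathcal H\|_{\rm HK}\le r^2\}.$$

Under (A2), add the constraint $\|\mathcal H\|_1\le2B$. Let $b(\eta,u)=\psi(\eta+u)-\psi(\eta)-\psi'(\eta)u$.

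**Lemma 3.** *Under (A2) or (A3), for $q\ge4$, both $\sup_{T_r}|n^{-1}\sum_i\sigma_ih_i|$ and $\sup_{T_r}|\langle\mathcal G,\mathcal H\rangle|$ have $L_q$ norm at most $C_qr^2t^{-1/4}$. Under (A3), the bound on $\|\mathcal A^*\|_F$ is not needed.*

*Proof.* For $1\le m\le n$, let $F_m$ be the $L_q$ norm of $\sup_{T_r}|\sum_{i\le m}\sigma_ih_i|$. For $j>0$, put

$$\omega_j=\frac{r^2}{\lambda_k}\,\ell(R\wedge j)\Big(\frac pj\Big)^\beta .$$

Then $\omega_k=\sqrt n\,r^2$, and (2.1) gives $\sum_{i\ge0}\omega_{2^ij}\le C\omega_j$. We first show that

$$F_m\le C_q\{\sqrt m\,(r\sqrt j+\omega_j)+j\}\qquad\text{for all }j>0.\tag{S.7}$$

Consider a linear process with sub-Gaussian increments on a set $T\ni0$ of radius $\varrho$. Dudley's inequality bounds the $L_q$ norm of its supremum by

$$C_q\int_0^\infty\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon\le C_q\Big\{\varrho\sqrt j+\sum_{i\ge0}(2^ij)^{1/2}\varepsilon_{2^ij}(T)\Big\}.$$

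Under (A3), use the metric $C\sqrt m\|\cdot\|_F$. Then $\varrho\le C\sqrt m\,r$, and Theorem 2 gives (S.7).

Under (A2), condition on the predictors and apply (S.6) to $S\mathcal H=(h_1,\dots,h_m)$. Here $\|S\|_F\le L\sqrt{mp}$. With $\varrho^2=\sup_{T_r}\sum_{i\le m}h_i^2$, we obtain

$$F_m\le C_q\big(\sqrt j\,\|\varrho\|_{L_q}+\sqrt m\,\omega_j\big).$$

Since $|h_i|\le2LB$, symmetrization and contraction give $\|\varrho\|_{L_q}^2\le\|\varrho^2\|_{L_q}\le mr^2+CF_m$. Solving for $F_m$ gives (S.7).

Now take $j=kt(m/n)^{1/4}$. By (2.1) and $1/2\le\beta\le1$, we have $\omega_j\le C\sqrt n\,r^2t^{-1/4}(n/m)^{1/4}$. Since $k=nr^2/t^2$, (S.7) yields

$$F_m\le C_q\,nr^2t^{-1/4}(m/n)^{1/4}.\tag{S.8}$$

The case $m=n$ is the first assertion.

For the second we use the layer decomposition behind the multiplier inequality of Han and Wellner (2019). Under either condition, $E(e^{\pm\xi_i}\mid\mathcal X_i)=e^{b(\eta_i,\pm1)}\le C$. By a conditional quantile coupling, we may assume that $|\xi_i|\le\zeta_i$. Here the $\zeta_i$ are independent and identically distributed, independent of the predictors, and satisfy $\Pr(\zeta_i>x)\le Ce^{-x}$.

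Symmetrization and contraction allow us to replace $\xi_i$ by $\sigma_i\zeta_i$, at the cost of a constant factor. Write $\zeta_i=\int_0^\infty1\{\zeta_i>x\}\,dx$, and let $m(x)$ count the indices with $\zeta_i>x$. With $F_0=0$, Minkowski's inequality gives

$$\Big\|\sup_{T_r}\Big|\sum_i\xi_ih_i\Big|\Big\|_{L_q}\le C\int_0^\infty\big(EF_{m(x)}^q\big)^{1/q}dx .$$

For $q\ge4$ we have $E\{m(x)/n\}^{q/4}\le\Pr(\zeta_1>x)$. By (S.8), the right side is at most $C_qnr^2t^{-1/4}$. ∎

*Curvature.* For $M>0$, let $\phi(\eta,u)=1\{|\eta|\le M\}\min(u^2,M^2)$. Convexity gives $b\ge c_M\phi$, where $c_M=\frac12\min_{|x|\le2M}\psi''(x)$. We choose a constant $M$ such that

$$E\phi(\eta_1,h_1)\ge\tfrac12\|\mathcal H\|_\Sigma^2\qquad\text{for }\mathcal H\in T_r,\ r\le1.$$

Under (A2), take $M=2LB$. Under (A3), a large $M$ works, because the Cauchy–Schwarz and Chebyshev inequalities give

$$Eh_1^2-E\phi(\eta_1,h_1)\le(Eh_1^4)^{1/2}\{\Pr(|\eta_1|>M)+\Pr(|h_1|>M)\}^{1/2}\le C\|\mathcal H\|_\Sigma^2/M .$$

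Define

$$Z=\sup_{T_r}\Big\{|\langle\mathcal G,\mathcal H\rangle|+c_M\Big|\frac1n\sum_i\phi(\eta_i,h_i)-E\phi(\eta_1,h_1)\Big|\Big\}.$$

The map $\phi(\eta,\cdot)$ is $2M$-Lipschitz and vanishes at zero. Symmetrization, contraction and Lemma 3 therefore give $\|Z\|_{L_q}\le C_qr^2t^{-1/4}$.

*Localization.* We use the convexity argument of Bühlmann and van de Geer (2011, Chapter 6). The function

$$\Phi(\mathcal H)=L_n(\mathcal A^*+\mathcal H)-L_n(\mathcal A^*)+\lambda_k\|\mathcal H\|_{\rm HK}$$

is convex, and $\Phi(0)=0$. The loss difference equals $n^{-1}\sum_ib(\eta_i,h_i)-\langle\mathcal G,\mathcal H\rangle$. So for $r\le1$,

$$\Phi(\mathcal H)\ge\tfrac12c_M\|\mathcal H\|_\Sigma^2+\lambda_k\|\mathcal H\|_{\rm HK}-Z\qquad\text{on }T_r .$$

Let $\widehat{\mathcal H}=\widehat{\mathcal A}-\mathcal A^*$. By (A1), $\lambda_k\|\widehat{\mathcal H}\|_{\rm HK}\le\lambda\{P(\widehat{\mathcal A})+P(\mathcal A^*)\}$. Hence (3.1) gives $\Phi(\widehat{\mathcal H})\le2\lambda P(\mathcal A^*)$.

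Suppose that $\|\widehat{\mathcal H}\|_\Sigma>r$. Then some $\mathcal H=\theta\widehat{\mathcal H}$ with $0<\theta<1$ lies in $T_r$ and satisfies $\max(\|\mathcal H\|_\Sigma^2,\lambda_k\|\mathcal H\|_{\rm HK})=r^2$. By convexity,

$$cr^2-Z\le\Phi(\mathcal H)\le2\lambda P(\mathcal A^*).$$

Put $r_0^2=\lambda P(\mathcal A^*)+k/n$, so that $t\ge r/r_0$. For $Cr_0\le r\le1$, Markov's inequality gives

$$\Pr(\|\widehat{\mathcal H}\|_\Sigma>r)\le\Pr(Z\ge cr^2/2)\le C_q(r_0/r)^{q/4}.$$

Integrating this bound with $q>8a$ proves (4.1). In the two cases named at the end of the theorem, $\|\widehat{\mathcal H}\|_\Sigma\le C$ always holds. The truncation then affects only the constant. ∎

### S.4 Proof of Theorem 4

Write $k=k_*$. Since $\nu^{1/2}\le k\le C\nu$, we have $\ell(R\wedge k)\asymp\ell_*$, and hence $V\lambda_k\asymp k/n$. Both rates in the theorem equal $k/n$. The upper bounds therefore follow from Theorem 3.

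For the lower bounds, take the family $\tau V\mathbb G$ from Lemma 2, where $\tau\le1$ is a small constant. In (a), use $L$ times the design of that lemma. In (b), the norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_F$ are equivalent. In both cases, the $\Sigma$-distance between distinct members has order

$$\tau V\delta\,(p/k)^{\beta-1/2}\asymp\tau\sqrt{k/n}.$$

The family lies in $\Theta$ for small $\tau$. Indeed, in (a), $\|\mathcal A\|_1\le\sqrt p\,\|\mathcal A\|_F\le C\tau k/\sqrt n\le B$. In (b), $\|\mathcal A\|_F\le C\tau\sqrt{k/n}\le B$.

The function $\psi''$ is bounded on the relevant range. So the Kullback–Leibler divergence between two members is

$$nE\,b\big(\langle\mathcal X,\mathcal A\rangle,\langle\mathcal X,\mathcal A'-\mathcal A\rangle\big)\le C\tau^2k\le\tfrac12\log|\mathbb G| .$$

By Birgé's lemma (Massart, 2007, Corollary 2.18), every rule that selects a member then errs with probability at least $1/(2e+1)$ under some member. Apply this to the member nearest to $\widetilde{\mathcal A}$. The maximal risk is at least $ck/n$. ∎

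### S.5 Proof of Theorem 5

Fix $0<\gamma\le1$. By Lemma 3 with $t$ large, $\sup_{T_r}|\langle\mathcal G,\mathcal H\rangle|\le\gamma r^2$ with probability at least $0.95$. By homogeneity, on this event,

$$|\langle\mathcal G,\mathcal H\rangle|\le C_\gamma\sqrt{k/n}\,\|\mathcal H\|_F+\gamma\lambda\|\mathcal H\|_{\rm HK}\qquad\text{whenever $\mathcal H$ has Tucker rank}\le2R.\tag{S.9}$$

**Part (a).** Apply Lemma 2 at $k'=\tau k$, for a small constant $\tau$, and keep $\lceil e^{k'/16}\rceil$ members of $\mathbb G$. The corresponding $\delta$ satisfies $\delta\sqrt{k'/n}=\lambda_{k'}$.

Since $k'\le\tau n$, Bernstein's inequality and a union bound show that $\|\cdot\|_n\asymp\|\cdot\|_F$ on these members and their differences, with probability at least $0.95$. Given such a design, $\langle\mathcal G,\mathcal A\rangle$ is a Gaussian process with metric $\|\cdot\|_n/\sqrt n$. For $k'$ large, Sudakov's inequality and Gaussian concentration give, with probability at least $0.95$, a member $\mathcal A$ with $\langle\mathcal G,\mathcal A\rangle\ge c_0\lambda_{k'}$. The constant $c_0$ does not depend on $\tau$.

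By (2.1), $\lambda\le C\tau^{1/4}\lambda_{k'}\le c_0\lambda_{k'}/2$ for small $\tau$. By (S.1), the objective at $\theta\mathcal A$, less its value at zero, is at most $C\theta^2\delta^2-c_0\theta\lambda_{k'}/2$. Its minimum over $\theta>0$ is at most $-ck/n$. By (S.9) with $\gamma=1$, the same difference at $\widehat{\mathcal A}$ is at least $-C\sqrt{k/n}\,\|\widehat{\mathcal A}\|_F$. Comparing the two bounds proves (a).

**Part (b).** We use the fact that tensors of bounded CP rank need not form a closed set (de Silva and Lim, 2008). Let $\mathcal W$ be the $R\times R\times2\times1\times\cdots\times1$ tensor with slices $I$ and $e_1e_2^T$. A decomposition with $R$ terms would make $e_1e_2^T$ diagonalizable, so none exists. Adding small distinct diagonal entries to the second slice makes it diagonalizable over $\mathbb R$. So $\mathcal W$ is a limit of tensors of rank $R$.

Put $m(\epsilon)=\min\{P_+(\mathcal A):\|\mathcal A-\mathcal W\|_F\le\epsilon\}$, and let $\mathcal A_\epsilon$ attain the minimum. The function $m$ is finite and semialgebraic. Since the balls $\mathbb B(R,V)$ are compact, it tends to infinity as $\epsilon\to0$. Hence $m(\epsilon)\sim a\epsilon^{-\alpha}$ with $\alpha>0$. We can therefore fix $\gamma,\epsilon_0>0$, depending on $R$, such that $m$ is continuous on $(0,\epsilon_0]$ and

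$$(1-\gamma)\frac{m(2\epsilon)}{m(\epsilon)}-\frac{m(4\epsilon)}{m(\epsilon)}-3\gamma\ge c_R\qquad(\epsilon\le\epsilon_0).\tag{S.10}$$

Let $\iota$ denote enlargement. It multiplies squared Frobenius norms by some $w\ge c_Rp$. Let $\pi$ delete the padding and average the repeated slices. Then $\pi\iota$ is the identity, and $\sqrt w\,\|\pi\mathcal A\|_F\le\|\mathcal A\|_F$. Neither map increases $P_+$, since both act factor by factor without increasing HK norms.

Let $\Delta^2=\tau\lambda V$, where $\tau$ is small depending on $R$. Since $\lambda\le pV$, there is $\epsilon\le\epsilon_0$ with $\epsilon/m(\epsilon)=\Delta/(\sqrt w\,V)$. Set

$$\theta=V/m(\epsilon),\qquad\mathcal A^*=\theta\,\iota\mathcal A_\epsilon,\qquad\mathcal A'=\theta\,\iota\mathcal A_{4\epsilon}.$$

Then $P_+(\mathcal A^*)=V$, and the factors of $\mathcal A^*$ have at most $R$ jumps. Also $P_+(\mathcal A')=\theta m(4\epsilon)\le V$ and $\|\mathcal A'-\mathcal A^*\|_F\le5\Delta$. By Markov's inequality, $\|\mathcal A'-\mathcal A^*\|_n^2\le500\Delta^2$ with probability at least $0.95$.

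Suppose that this event and (S.9) hold, and that $\|\widehat{\mathcal A}-\mathcal A^*\|_F\le\Delta$. Then $\pi\widehat{\mathcal A}/\theta$ is within $2\epsilon$ of $\mathcal W$, so $P_+(\widehat{\mathcal A})\ge\theta m(2\epsilon)$. Compare the objective at $\widehat{\mathcal A}$ and at $\mathcal A'$. By (S.1) and (S.9),

$$\lambda\big\{(1-\gamma)P_+(\widehat{\mathcal A})-P_+(\mathcal A')-3\gamma V\big\}\le250\Delta^2+6C_\gamma\sqrt{k/n}\,\Delta .$$

By (S.10) and $k/n\le\lambda V$, this gives $c_R\le250\tau+6C_\gamma\sqrt\tau$, which is false for small $\tau$. Hence $\|\widehat{\mathcal A}-\mathcal A^*\|_F^2>\tau\lambda V$ with probability at least $0.9$. ∎

## References

Artstein, S., V. Milman, and S. J. Szarek (2004). Duality of metric entropy. *Annals of Mathematics 159*, 1313–1328.

Bai, Y., T. Li, and Y. Sui (in press). Generalized tensor regression with internal variation regularization. *Statistica Sinica*, doi:10.5705/ss.202024.0281.

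Bilyk, D., S. Neumayer, and T. Ullrich (2026). The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. *arXiv:2611.09495*.

Birman, M. Š. and M. Z. Solomjak (1967). Piecewise polynomial approximations of functions of classes $W_p^\alpha$. *Matematicheskii Sbornik 73*, 331–355.

Blei, R., F. Gao, and W. V. Li (2007). Metric entropy of high dimensional distributions. *Proceedings of the American Mathematical Society 135*, 4009–4018.

Breiding, P. and N. Vannieuwenhoven (2018). The condition number of join decompositions. *SIAM Journal on Matrix Analysis and Applications 39*, 287–309.

Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

de Silva, V. and L.-H. Lim (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications 30*, 1084–1127.

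Dunker, T., T. Kühn, M. Lifshits, and W. Linde (1999). Metric entropy of integration operators and small ball probabilities for the Brownian sheet. *Journal of Approximation Theory 101*, 63–77.

Fang, B., A. Guntuboyina, and B. Sen (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *The Annals of Statistics 49*, 769–792.

Feng, L., X. Bi, and H. Zhang (2021). Brain regions identified as being associated with verbal reasoning through the use of imaging regression via internal variation. *Journal of the American Statistical Association 116*, 144–158.

Griebel, M., H. Harbrecht, and R. Schneider (2022). Low-rank approximation of continuous functions in Sobolev spaces with dominating mixed smoothness. *arXiv:2203.04100*.

Han, Q. and J. A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *The Annals of Statistics 47*, 2286–2319.

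Kuelbs, J. and W. V. Li (1993). Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis 116*, 133–157.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Talagrand, M. (1994). The small ball problem for the Brownian sheet. *The Annals of Probability 22*, 1331–1354.

van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal 84*, 497–540.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, X. and H. Zhu (2017). Generalized scalar-on-image regression models via total variation. *Journal of the American Statistical Association 112*, 1156–1168.

Zhou, H., L. Li, and H. Zhu (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association 108*, 540–552.

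Zhou, Y., R. K. W. Wong, and K. He (2020). CP degeneracy in tensor regression. *arXiv:2010.13568*.
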